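# SINGULAR SETS OF SADDLE FUNCTIONS AND UNIQUENESS IN SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Dantzig, Eisenberg and Cottle [4] attach to a kernel $K(x,y)$, with $x\in R^n$ and $y\in R^m$, the pair of programs

$$
\begin{array}{ll}
\text{Primal} & \text{Dual}\\[2pt]
\text{Min. } K-\langle y,\nabla_yK\rangle\qquad\qquad & \text{Max. } K-\langle x,\nabla_xK\rangle\\
\text{s. t. } \nabla_yK\le 0,\ x\ge0,\ y\ge0\qquad & \text{s. t. } \nabla_xK\ge 0,\ x\ge0,\ y\ge0 .
\end{array}\tag{1.1}
$$

Whinston [17] proposed to replace their strict convexity and concavity by plain convexity in $x$ and concavity in $y$. In his last section he dropped differentiability as well. Solutions may then fail to be unique, and gradients may fail to exist. Conjugation exchanges these two defects, so they can be studied together.

Footnote 11 of [17] asserts that the gradient is missing only on a denumerable set. The kernel $|x_1|$ shows that this is not so. We determine what the exceptional set really is, and how much uniqueness survives. By a *saddle function* we mean a finite function which is convex in $x$ and concave in $y$. We prove the following.

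(A) A set is the nondifferentiability set of a saddle function if and only if it is an $F_\sigma$ set covered by countably many *ridges*. A ridge is the part of the graph of a difference of two saddle functions on which the difference is stationary in the opponent's variables (Theorem 2.1).

(B) Let $1\le k\le n$ and $0\le l<m$. Consider the points $x$ at which, for some $y$, the two partial subdifferentials have dimensions at least $k$ and $l$. They form a set of Hausdorff measure zero in dimension
$$\gamma=n-k+\tfrac12(m-l).\tag{1.2}$$
The dimension $\min(n,\gamma)$ is attained (Theorems 3.1 and 3.2).

(C) Replace the kernel in (1.1) by $K-\langle c,x\rangle+\langle b,y\rangle$. For almost every $c$ the following holds *simultaneously for all* $b$ for which there is a saddle point. Either the optimal $x$ is unique, or the sets $X$, $Y$ of optimal strategies satisfy
$$2\dim X+\dim Y<m.\tag{1.3}$$
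This cannot be improved for $C^2$ kernels. For $r\ge2$, uniqueness in this sense holds for every $C^r$ kernel if and only if $m\le r$, whatever the value of $n$ (Theorems 4.1–4.3).

For convex functions the analogue of (A) is known. Zajíček [21] found the covering by graphs of differences of convex functions, and Pavlica [11] characterized the sets exactly. For saddle functions the results known to us are necessary conditions. The set is null [14, Section 35], and the theory of monotone operators places it in countably many Lipschitz hypersurfaces with some further regularity [20], [16], [1]. These conditions do not distinguish the two players.

Statement (B) is of Sard type. The exponent one-half occurs for maps with Lipschitz derivative [3] and for distance functions [7]. The closest work is that of Pavlica and Zajíček. They proved Sard's theorem for differences of convex functions of two variables [12], and they connected such functions with segments on convex surfaces [13]. For $k=1$ and $m\le2$, the fact that the set in (B) is Lebesgue null is essentially theirs, by Fubini's theorem.

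Generic properties of perturbed programs are studied in [15] and [5]. In (C) no exceptional value of $b$ is allowed. Sard's theorem applied directly to $\nabla_xK$ would give such a uniqueness statement with $m+2$ derivatives.

We write $z=(x,y)$. The symbols $\partial_xK$ and $\partial_yK$ denote the sets of partial subgradients and supergradients, and $N(K)$ is the set where $K$ is not differentiable. An operator $T$ is *monotone* if $\langle p-p',z-z'\rangle\ge0$ whenever $p\in T(z)$ and $p'\in T(z')$. We collect the known results to be used.

**Theorem 1.1**

(a) [14, Section 35] A saddle function on a product of open convex sets is locally Lipschitz, and its partial subdifferentials are upper semicontinuous. It is differentiable at $z$ exactly when both are singletons there.

(b) [10] A monotone operator on $R^d$ has a maximal monotone extension $T$. The map $(I+T)^{-1}$ is single-valued, everywhere defined, monotone and 1-Lipschitz. A continuous monotone map on $R^d$ is maximal.

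(c) [9], [1] A maximal monotone operator on $R^d$ is single-valued and differentiable at almost every point of its domain.

(d) [6, 3.4.3] Let $\Phi$ be a $C^r$ map, $r\ge1$, on an open subset of $R^d$, and let $j<d$. The image of the set where $D\Phi$ has rank at most $j$ has Hausdorff measure zero in dimension $j+(d-j)/r$.

Two ideas underlie the proofs. For (A) we must remove unwanted singularities from a saddle function while keeping the wanted ones. Maxima and minima do not preserve saddle functions, so the usual gluing of convex functions is not available. We use instead the regularization of [2], with a parameter that varies from point to point.

For (B) we use Minty's variable, the sum of a point and its subgradient, as in [1]. In this variable the singular set is flat to second order in the directions of $y$. Hence those directions count for one half each.

## 2. NONDIFFERENTIABILITY THEOREMS

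Single out one coordinate $s$ of $x$ and write $x=(u,s)$. Given saddle functions $H_0,H_1$ on $R^{n-1}\times R^m$, we call
$$\{(u,s,y)\mid s=H_1(u,y)-H_0(u,y),\ \ \partial_yH_0(u,y)\cap\partial_yH_1(u,y)\ne\emptyset\}\tag{2.1}$$
an *$x$-ridge*. A *$y$-ridge* is defined by exchanging the players. Ridges are closed, by Theorem 1.1(a).

The first lemma is the familiar passage from convex functions to saddle functions by partial conjugation.

**Lemma 2.1**

Consider a nonempty bounded family of quadruples $(z,\kappa,p,q)$, with $\kappa\in R$, $p\in R^n$, $q\in R^m$. Suppose any two members satisfy
$$\kappa+\langle p,x'-x\rangle\le\kappa'+\langle q',y-y'\rangle.\tag{2.2}$$
Then there is a Lipschitz saddle function $K$ on $R^n\times R^m$ with $K(z)=\kappa$, $p\in\partial_xK(z)$ and $q\in\partial_yK(z)$ for every member.

*Proof*

Let $L$ bound all the $|q|$. Taking the supremum over the family, put
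$$F(\xi,\pi)=\sup\,[\kappa+\langle p,\xi-x\rangle-\langle\pi,y\rangle],\qquad K(\xi,\eta)=\min_{|\pi|\le L}\,[F(\xi,\pi)+\langle\pi,\eta\rangle].$$
Since $F$ is jointly convex and Lipschitz, $K$ is a Lipschitz saddle function. For each member we have $K(\xi,y)\ge\kappa+\langle p,\xi-x\rangle$. By (2.2), $F(x,q)=\kappa-\langle q,y\rangle$, so that $K(x,\eta)\le\kappa+\langle q,\eta-y\rangle$. These two inequalities give the result.

q. e. d.

The values and subgradients of a saddle function satisfy (2.2), because $K(x',y)$ lies between its two sides. Hence the restriction of a saddle function to a compact box in its open domain has a Lipschitz saddle extension to the whole space. Adding (2.2) to the same inequality with the two members exchanged shows that $\partial_xK\times(-\partial_yK)$ is monotone.

**Lemma 2.2**

Let $K$ be a Lipschitz saddle function on $R^n\times R^m$, and let $E$ be closed. Then there is a saddle function $\tilde K$ on $R^n\times R^m$ with $N(\tilde K)=N(K)\cap E$.

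*Proof*

Let $L$ be a Lipschitz constant of $K$. Choose a smooth function $\lambda_0$ with $0\le\lambda_0\le1$ and $\|\nabla^2\lambda_0\|\le1$ whose zero set is exactly $E$. A suitable series of bump functions will do. Nonnegativity gives $|\nabla\lambda_0|^2\le2\lambda_0$.

For $0<\varepsilon<1$ put $\lambda=\lambda_0+\varepsilon$, and let $K_\varepsilon$ be a mollification of $K$ at scale $\varepsilon$. Let $J(x,y)=(x,-y)$. The map $F=J\nabla K_\varepsilon$ is smooth and monotone, and $|F|\le L$. By Theorem 1.1(b), the equation
$$\hat z+\lambda(z)F(\hat z)=z$$
has a unique solution $\hat z$. It depends smoothly on $z$, since $I+\lambda DF$ is invertible. Put
$$P(z)=F(\hat z),\qquad G_\varepsilon(z)=K_\varepsilon(\hat z)+\tfrac12\lambda\langle P,JP\rangle .$$
Using $\hat z=z-\lambda P$ and $\nabla K_\varepsilon(\hat z)=JP$, we find
$$|G_\varepsilon-K_\varepsilon|\le\tfrac32L^2\lambda,\qquad J\nabla G_\varepsilon=P-\tfrac12\langle P,JP\rangle J\nabla\lambda.\tag{2.3}$$

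Let a dot denote differentiation in a direction $h$. Then $\dot P=DF(\hat z)(h-\lambda\dot P-\dot\lambda P)$, and the monotonicity of $F$ gives
$$\langle\dot P,h\rangle\ge\lambda|\dot P|^2-L|\nabla\lambda|\,|\dot P|\,|h|.\tag{2.4}$$
Differentiating (2.3) and using (2.4), we obtain
$$
\begin{aligned}
\langle J\nabla^2G_\varepsilon\,h,h\rangle&\ge\lambda|\dot P|^2-2L|\nabla\lambda|\,|\dot P|\,|h|-\tfrac12L^2|h|^2\\
&\ge-L^2\Big(\frac{|\nabla\lambda|^2}{\lambda}+\frac12\Big)|h|^2\ \ge\ -\tfrac52L^2|h|^2 .
\end{aligned}
$$
Taking $h$ in the $x$-space and then in the $y$-space shows that $G_\varepsilon+2L^2(|x|^2-|y|^2)$ is a saddle function.

By (2.3) the $G_\varepsilon$ are uniformly Lipschitz. By (2.4), $|\dot P|\le(1+L|\nabla\lambda|)|h|/\lambda$, so their Hessians are uniformly bounded on each compact set disjoint from $E$. A subsequence therefore converges locally uniformly, as $\varepsilon\to0$, to a function $G$ which is $C^1$ outside $E$.

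For $z\in E$, (2.3) gives
$$|G(z')-K(z')|\le\tfrac32L^2\lambda_0(z')\le\tfrac34L^2|z'-z|^2 .$$
Thus $G$ is differentiable at $z$ exactly when $K$ is. We take $\tilde K=G+2L^2(|x|^2-|y|^2)$.

q. e. d.

We shall also form sums. Given saddle functions $K_j$ on the whole space, choose $\varepsilon_j>0$ so small that $\sum\varepsilon_jK_j$ converges, and so do the weighted Lipschitz constants on every ball. One-sided derivatives of the sum may be computed term by term. Along a coordinate direction the jumps of the derivatives of all terms have the same sign. Hence
$$N\Big(\sum\varepsilon_jK_j\Big)=\bigcup N(K_j).\tag{2.5}$$
Moreover, each partial subdifferential of the sum contains a translate of that of $\varepsilon_jK_j$.

**Theorem 2.1**

Let $U\subset R^n$ and $V\subset R^m$ be open convex sets. A set $E\subset U\times V$ equals $N(K)$ for some saddle function $K$ on $U\times V$ if and only if $E$ is an $F_\sigma$ set covered by countably many ridges.

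*Proof*

For necessity we adapt the argument of [21]. By upper semicontinuity, the set where $\partial_xK\times\partial_yK$ has diameter at least $1/j$ is relatively closed. So $N(K)$ is an $F_\sigma$ set. Covering $U\times V$ by the interiors of countably many compact boxes and using Lemma 2.1, we may assume that $K$ is defined everywhere.

Suppose $\partial_xK(z)$ is not a singleton. Then for some coordinate $s$ of $x$, the function $K(u,\cdot,y)$ has two rational subgradients $\alpha<\beta$ at $s$. For an integer $R\ge|s|$ define
$$H_1=\frac1{\beta-\alpha}\min_{|\sigma|\le R}[K(\cdot,\sigma,\cdot)-\alpha\sigma],\qquad H_0=\frac1{\beta-\alpha}\min_{|\sigma|\le R}[K(\cdot,\sigma,\cdot)-\beta\sigma].$$
These are saddle functions. At $(u,y)$ both minima are attained at $\sigma=s$. Hence $H_1-H_0=s$ there, and $q/(\beta-\alpha)$ is a supergradient in $y$ of both functions for any $q\in\partial_yK(z)$.

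Thus $z$ lies on the ridge determined by $\alpha$, $\beta$, $R$ and the chosen coordinate. There are countably many such ridges. The case of $\partial_yK$ is symmetric.

For sufficiency, write $E$ as a union of compact sets $E_j$, each contained in one ridge. Suppose $E_j$ lies in (2.1). For $z=(u,s,y)\in E_j$ choose $a_i\in\partial_uH_i(u,y)$ and a common supergradient $q$. Form the two quadruples
$$(z,\kappa,(a_1,0),q),\qquad(z,\kappa,(a_0,1),q),\qquad\text{where }\kappa=H_1(u,y)=H_0(u,y)+s.$$
The first is a value and subgradients of the saddle function $H_1$. The second is the same for the saddle function $H_0+s$. At every point $z'\in E_j$ both functions have the value $\kappa'$ and the supergradient $q'$. Hence (2.2) holds for every pair of quadruples.

Lemma 2.1 now gives a Lipschitz saddle function with two different subgradients at each point of $E_j$. Lemma 2.2 turns it into a saddle function $K_j$ with $N(K_j)=E_j$. The case of a $y$-ridge is symmetric, and (2.5) completes the proof.

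q. e. d.

In the plane the criterion can be stated without reference to convexity. We say that a set has *finite total slope over the $y$-axis* if its points have distinct ordinates and the sums
$$\sum_i\frac{|x_{i+1}-x_i|}{y_{i+1}-y_i},$$
taken over its finite chains with $y_1<y_2<\cdots$, are bounded.

**Theorem 2.2**

Let $n=m=1$. A set equals $N(K)$ for some saddle function $K$ on the plane if and only if it is an $F_\sigma$ set and a countable union of sets of finite total slope, each over one of the two axes.

*Proof*

Take a chain on an $x$-ridge, with common supergradients $q_i$. Concavity of $H_0$ and $H_1$ gives $|x_{i+1}-x_i|\le(q_i-q_{i+1})(y_{i+1}-y_i)$. Hence every bounded part of the ridge has finite total slope.

Conversely, consider a bounded set of finite total slope. Its closure has the same property, and is the graph of a Lipschitz function $\varphi$ on a compact set $D$. Extend $\varphi$ linearly over the gaps of $D$. At an accumulation point of $D$ the derivative, if it exists, is zero. Otherwise a chain converging rapidly to that point would have infinite total slope. So, up to a constant, $\varphi(y)$ is the sum of the increments $\delta_G$ over the gaps $G$ to the left of $y\in D$. Also $\sum|\delta_G|/|G|<\infty$.

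If $[\alpha,\beta]$ is the middle third of $G$, form the function
$$\frac{3\delta_G}{|G|}\,[(y-\alpha)_+-(y-\beta)_+].$$
It is a difference of two concave functions with Lipschitz constant $3|\delta_G|/|G|$ and equal derivatives outside $G$. Summing over $G$ gives concave functions $H_0,H_1$ with $H_1-H_0=\varphi$ and $H_1'=H_0'$ on $D$. The set thus lies on a ridge, and Theorem 2.1 applies.

q. e. d.

*Example:* Let $D\subset[0,1]$ be compact, nowhere dense and of positive measure, and take $\delta_G=|G|^2$. The resulting graph is a set $N(K)$ of positive length which meets each horizontal and each vertical line at most once.

## 3. PROJECTION THEOREMS

Let $T$ be a monotone operator on $R^n\times R^m$. Let $S^{k,l}$ be the set of $x$ such that, for some $y$, $T(x,y)$ contains a product $P\times Q$ of convex sets with $\dim P\ge k$ and $\dim Q\ge l$. For a saddle function we take $T=\partial_xK\times(-\partial_yK)$.

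**Theorem 3.1**

Let $1\le k\le n$. If $0\le l<m$, then $S^{k,l}$ has Hausdorff measure zero in the dimension $\gamma$ of (1.2). If $l=m$, it has $\sigma$-finite measure in dimension $n-k$.

*Proof*

*Step 1: change of variable.* Put $d=n-k+m-l$, so that $2\gamma=d+(n-k)$. For each $x\in S^{k,l}$ fix $y$, $P$ and $Q$. Renumber the coordinates and write $x=(u,s)$, $y=(v,t)$, with $s\in R^k$ and $t\in R^l$. We do this so that the projections of $P$ and $Q$ on the coordinates of $s$ and $t$ have interior points.

There are then rational vectors $\sigma,\tau$, a rational $\delta>0$, a vector $f=(f^1,f^2)\in R^d$ and a matrix $A$ such that
$$\big((f^1-A^{\mathsf T}\xi,\ \sigma+\xi),\ (f^2,\tau)\big)\in T(x,y)\qquad\text{for all }|\xi|\le\delta.\tag{3.1}$$
Divide $S^{k,l}$ into countably many parts on which the numbering and $\sigma,\tau,\delta$ are fixed, and $x,y,f,A$ are bounded. It suffices to treat one part. Constants $C$ depend only on that part.

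Put $w=(u,v)$. Apply monotonicity to (3.1), with arbitrary $\xi$ at $x$ and with $\xi=0$ at $x'$. This gives
$$\delta\,|s-s'-A(u-u')|\le\langle f-f',w-w'\rangle.\tag{3.2}$$
In particular $w$ determines $x$. Using the same $\xi$ at both points shows that each map $w\mapsto f-(A^{\mathsf T}\xi,0)$ is monotone. So each row of $A$ is obtained from a difference of two monotone maps of $w$. By Theorem 1.1(c), for all $w^*$ outside a null set $\mathcal N$,
$$\|A(w)-A(w^*)\|=O(|w-w^*|)\qquad\text{as }w\to w^*.\tag{3.3}$$

Let $\zeta=w+f$. By Theorem 1.1(b), $w=W(\zeta)$, where $W$ is monotone and 1-Lipschitz on $R^d$. We regard $x$, $w$ and $A$ as functions of $\zeta$ on a bounded set $Z\subset R^d$. From (3.2),
$$\delta\,|s-s'-A(u-u')|\le\langle\zeta-\zeta',w-w'\rangle\le|\zeta-\zeta'|^2.\tag{3.4}$$
Thus $x$ is a Lipschitz function of $\zeta$, which settles the case $l=m$. From now on $l<m$.

*Step 2: a covering estimate.* For $Y\subset Z$ let $\mu(Y)$ be the infimum of $\sum(\operatorname{diam}B_i)^\gamma$ over countable covers of $x(Y)$ by sets $B_i$. This is an outer measure, and we must show that $\mu(Z)=0$.

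Let $0<\lambda\le1$, and suppose all pairs of points of $Y$ satisfy
$$|w-w'|\le\lambda,\qquad\langle\zeta-\zeta',w-w'\rangle\le\lambda^2.\tag{3.5}$$
By (3.4), $x(Y)$ lies within $\lambda^2/\delta$ of an $(n-k)$-dimensional disc of radius $C\lambda$. It is therefore covered by $C\lambda^{-(n-k)}$ sets of diameter $C\lambda^2$, and
$$\mu(Y)\le C\lambda^d.\tag{3.6}$$
Any set of diameter at most $\lambda$ satisfies (3.5). Hence $\mu$ vanishes on Lebesgue null sets.

*Step 3: improvement at almost every point.* We show that for almost every $\zeta^*\in Z$,
$$\mu(Z\cap B(\zeta^*,\rho))=o(\rho^d)\qquad\text{as }\rho\to0.\tag{3.7}$$
We may assume that $\zeta^*$ is a density point of the closure of $Z$, and that $W$ has a derivative $M$ at $\zeta^*$. By the area formula, we may also assume that either $M$ is singular or $W(\zeta^*)\notin\mathcal N$.

Suppose first that $Me=0$ for a unit vector $e$. Since $M+M^{\mathsf T}$ is positive semi-definite, $M^{\mathsf T}e=0$ also. Fix $0<\eta<1$. Cut the ball into $C\eta^{1-d}$ parts whose projections on $e^\perp$ have diameter at most $\eta\rho$. For two points of $Z$ in the same part,
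$$w-w'=M(\zeta-\zeta')+o(\rho),\qquad|M(\zeta-\zeta')|\le\eta\rho,\qquad\langle\zeta-\zeta',M(\zeta-\zeta')\rangle\le\eta^2\rho^2 .$$
So (3.5) holds with $\lambda=2\eta\rho$ when $\rho$ is small. By (3.6), the left side of (3.7) is at most $C\eta\rho^d$. Since $\eta$ is arbitrary, (3.7) follows.

Suppose next that $W(\zeta^*)\notin\mathcal N$. We use a chain of nearby points, as in the proofs of Sard's theorem. Fix an integer $\nu\ge1$. Let $\zeta,\zeta'\in Z\cap B(\zeta^*,\rho)$ satisfy $|u-u'|\le\rho^2/\nu$. By density we can choose $\zeta_0=\zeta,\zeta_1,\dots,\zeta_\nu=\zeta'$ in $Z$ with
$$\zeta_j=\zeta+\frac j\nu(\zeta'-\zeta)+o(\rho).$$
All error terms here are uniform in $\zeta$ and $\zeta'$.

Differentiability of $W$ at $\zeta^*$ gives $u_{j+1}-u_j=o(\rho)$. By (3.3), $A(\zeta_j)-A(\zeta^*)=O(\rho)$. Adding (3.4) along the chain, we obtain
$$
\begin{aligned}
|s'-s-A(\zeta^*)(u'-u)|&\le\sum_j\|A(\zeta_j)-A(\zeta^*)\|\,|u_{j+1}-u_j|+\frac1\delta\sum_j|\zeta_{j+1}-\zeta_j|^2\\
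&\le o(\rho^2)+C\rho^2/\nu .
\end{aligned}
$$
Hence $|x-x'|\le C\rho^2/\nu$ for small $\rho$.

On our ball $u$ ranges over a set of radius $\rho$. Divide this set into $C(\nu/\rho)^{n-k}$ cells of diameter $\rho^2/\nu$. The left side of (3.7) is then at most
$$C(\nu/\rho)^{n-k}(\rho^2/\nu)^\gamma=C\nu^{-(m-l)/2}\rho^d .$$
Since $\nu$ is arbitrary and $l<m$, (3.7) follows again.

*Step 4.* Let $\varepsilon>0$. Each point satisfying (3.7) is the center of a ball of radius $\rho\le1$ whose fivefold enlargement meets $Z$ in a set of $\mu$-measure at most $\varepsilon\rho^d$. Select disjoint balls whose enlargements cover all such points. As $Z$ is bounded, $\sum\rho^d\le C$. Together with Step 2 this gives $\mu(Z)\le C\varepsilon$.

q. e. d.

For the examples we need maps of the kind introduced by Whitney [19]; compare [6, 3.4.4].

**Lemma 3.1**

Let $d,k,r$ be positive integers and $\varepsilon>0$. There are a compact set $D\subset[0,1]^d$ and a compactly supported $C^r$ map $\varphi:R^d\to R^k$ such that:

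(i) the derivative of $\varphi$ vanishes on $D$, and $|\varphi(v)-\varphi(v')|\le C|v-v'|^r$ on $D$;

(ii) $\varphi(D)$ has Hausdorff dimension at least $\min(k,d/r)-\varepsilon$;

(iii) $\varphi(D)=[0,1]^k$ if $d>rk$.

*Proof*

Let $B$ be a large integer and $R=2(2B)^r$. Choose a map $\iota$ from $\Omega=\{0,2,\dots,2B-2\}^d$ to $\{0,\dots,R-1\}^k$ which is injective or surjective. For $\omega_i\in\Omega$ put
$$v=\sum_{i\ge1}\omega_i(2B)^{-i},\qquad\varphi(v)=\sum_{i\ge1}\iota(\omega_i)R^{-i}.$$
Let $D$ be the set of these $v$.

If two sequences first differ at place $i$, then $|v-v'|\ge(2B)^{-i}$ and $|\varphi(v)-\varphi(v')|\le\sqrt k\,R^{1-i}$. So $|\varphi(v)-\varphi(v')|=o(|v-v'|^r)$ uniformly. Whitney's extension theorem [18] gives a $C^r$ extension with vanishing derivatives on $D$, which we cut off far from $D$.

The set $\varphi(D)$ is self-similar and satisfies the open set condition. By [8] its dimension is $\min(k,\,d\log B/\log R)$, which tends to $\min(k,d/r)$ as $B\to\infty$. If $d>rk$, then $B^d\ge R^k$ for large $B$. In that case $\iota$ is surjective and (iii) holds.

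q. e. d.

**Theorem 3.2**

Let $1\le k\le n$ and $0\le l<m$. There is a saddle function on $R^n\times R^m$ for which $S^{k,l}$ has Hausdorff dimension $\min(n,\gamma)$. If $\gamma>n$, it can be chosen so that $S^{k,l}=R^n$.

*Proof*

Apply Lemma 3.1 with $d=m-l$ and $r=2$. For $v\in D$ and $|p|\le1$ consider the quadruples
$$\big((\varphi(v),v),\ -C|v|^2,\ p,\ -2Cv\big).$$
Condition (2.2) reads $\langle p,\varphi(v')-\varphi(v)\rangle\le C|v-v'|^2$, which holds. Let $K_0(s,v)$ be given by Lemma 2.1. For the saddle function $K_0(s,v)-|t|$, the set $S^{k,l}$ contains $R^{n-k}\times\varphi(D)$.

Now form a weighted sum of such functions with $\varepsilon\to0$. If $\gamma>n$, sum instead the integer translates in $s$ of a function with $\varphi(D)=[0,1]^k$. The upper bound on the dimension is Theorem 3.1.

q. e. d.

In particular, if $m\le2$, then at almost every $x$ all the functions $K(\cdot,y)$ are differentiable. If $m\ge3$, there may be no such $x$.

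## 4. APPLICATION TO PROGRAMMING PROBLEMS

### 4.1 Constrained Games

Let $K$ be a saddle function on a product $\mathcal X\times\mathcal Y$ of arbitrary convex sets in $R^n$ and $R^m$. Put
$$K_{c,b}(x,y)=K(x,y)-\langle c,x\rangle+\langle b,y\rangle.$$
Its saddle points form a product $X(c,b)\times Y(c,b)$ of convex sets. We take both factors to be empty when there is no saddle point.

**Theorem 4.1**

Let $1\le k\le n$ and $0\le l<m$. The set of $c$ for which some $b$ gives $\dim X(c,b)\ge k$ and $\dim Y(c,b)\ge l$ has Hausdorff measure zero in dimension $\gamma$.

For almost every $c$ and all $b$, either $X(c,b)$ has at most one point or (1.3) holds. If $m\le2$, the first alternative holds.

*Proof*

Let $(x,y)$ and $(x',y')$ be saddle points for $(c,b)$ and $(c',b')$. Adding the inequalities
$$K_{c,b}(x,y')\le K_{c,b}(x',y),\qquad K_{c',b'}(x',y)\le K_{c',b'}(x,y')$$
gives $\langle c-c',x-x'\rangle+\langle b-b',y-y'\rangle\ge0$. So $T(c,b)=X(c,b)\times Y(c,b)$ is monotone, and Theorem 3.1 applies.

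If $k\ge1$ and $2k+l\ge m$, then $\gamma\le n$, and $S^{k,l}$ is Lebesgue null. This includes the case $l=m$. We discard these finitely many null sets.

q. e. d.

A symmetric statement holds for almost every $b$ and all $c$.

### 4.2 Symmetric Dual Programs

Now let $\mathcal X=R^n_+$ and $\mathcal Y=R^m_+$, and let $K$ be differentiable. A point is a saddle point exactly when it is feasible for both programs (1.1) and gives them the same value. Thus $X(c,b)\times Y(c,b)$ is the set of such common solutions for the kernel $K_{c,b}$.

**Theorem 4.2**

Let $K$ be a saddle function on $R^n_+\times R^m_+$ which is of class $C^r$ in a neighborhood of that set, with $r\ge2$. If $m\le r$, then for almost every $c$ the set $X(c,b)$ has at most one point for all $b$.

*Proof*

By Theorem 4.1 we may assume $r\ge3$. Suppose $X(c,b)$ contains an open segment, and let $y\in Y(c,b)$. All points of the segment have the same positive coordinates. On the segment, the partial derivatives of $K_{c,b}$ with respect to the positive coordinates of $x$ and $y$ vanish.

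There are finitely many faces of $R^n_+\times R^m_+$, and passing to a face does not increase $m$. By Fubini's theorem it therefore suffices to prove the following for a kernel on an open orthant:

> The values $c=\nabla_xK$ taken on segments with $y$ fixed, along which the whole gradient of $K$ is constant, form a null set.

Take such a segment, and write $x=(u,s)$ with the coordinate $s$ not constant on it. Write $c=(c_u,c_s)$ accordingly. Call a point *degenerate* if $K_{uu}e=0$ and $K_{yu}e=0$ for some $e\ne0$.

*Case 1: the segment contains a degenerate point with $s$ rational.* Since $K_{xx}$ is positive semi-definite, it annihilates $(e,0)$. So both $(e,0)$ and the direction of the segment lie in the left kernel of $[K_{xx}\ K_{xy}]$, and they are independent. Hence $c$ is a value of the $C^{r-1}$ map
$$(u,y)\mapsto\nabla_xK(u,s,y)$$
at a point of rank at most $n-2$. By Theorem 1.1(d), these values have measure zero in dimension $n-2+(m+1)/(r-1)$. This dimension is at most $n$, because $m\le r$ and $r\ge3$.

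*Case 2: the segment contains two nondegenerate points with rational $s_0\ne s_1$.* For fixed $s$ consider the $C^{r-1}$ map
$$\Psi_s(u,y)=(K_u,\ y-K_y).$$
A vector $(e,h)$ in the kernel of its derivative satisfies
$$\langle e,K_{uu}e\rangle+\langle h,(I-K_{yy})h\rangle=0 .$$
Hence $h=0$, and then $K_{uu}e=0$ and $K_{yu}e=0$. So $\Psi_s$ is locally invertible at nondegenerate points, and countably many local inverses cover all such points.

With $(u,y)=\Psi_s^{-1}(\pi,\zeta)$ for one of these inverses, define the conjugate function
$$h_s(\pi,\zeta)=K(u,s,y)-\langle\pi,u\rangle-\tfrac12|y-\zeta|^2 .$$
The right side is stationary in $(u,y)$, so $\nabla h_s=(-u,\ y-\zeta)$. This gradient is $C^{r-1}$, and therefore $h_s$ is $C^r$.

Our two points have the same $y$ and the same image $(\pi,\zeta)$, with $\pi=c_u$. Put $\phi=(h_{s_1}-h_{s_0})/(s_1-s_0)$. Since $K$ is affine along the segment with gradient $c$ in $x$, we have
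$$\phi(\pi,\zeta)=c_s,\qquad\nabla_\zeta\phi(\pi,\zeta)=0 .$$
Thus $c$ is a value of the $C^r$ map $(\pi,\zeta)\mapsto(\pi,\phi)$ at a point of rank $n-1$. By Theorem 1.1(d), these values have measure zero in dimension $n-1+m/r\le n$. If the face has no $y$ variables, the values lie in a $C^1$ image of a subset of $R^{n-1}$, which is also null.

Only countably many maps occur in the two cases.

q. e. d.

**Theorem 4.3**

Let $r\ge2$, $1\le k\le n$, $l\ge0$ and $rk+l<m$. There is a $C^r$ saddle function on $R^n\times R^m$ with the following property for the programs (1.1). For every $c$ in a nonempty open set, some $b$ gives $\dim X(c,b)\ge k$ and $\dim Y(c,b)\ge l$.

*Proof*

Take $\varphi$ from Lemma 3.1 with $d=m-l$, so that $\varphi(D)=[0,1]^k$. Let $\theta$ be a smooth compactly supported function on $R$ with $\theta(s)=s$ on $[0,3]$. Let $\chi$ be a smooth function with $\chi=0$ on $[1,2]$ and $\chi''\ge(\sup|\varphi|)\,|\theta''|$.

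With $x=(u,s)$ and $y=(v,t)$ as in Section 3, put
$$K_0(s,v)=\sum_{i=1}^k[\varphi_i(v)\theta(s_i)+\chi(s_i)]-C|v|^2,\qquad K=\tfrac12|u|^2+K_0.\tag{4.1}$$
The function $K_0$ is convex in $s$. For large $C$ it is strongly concave in $v$.

Let $v_0\in D$, $c=(c_u,\varphi(v_0))$ with $c_u>0$, and $b=(2Cv_0,0)$. The gradient of $K_{c,b}$ vanishes whenever $u=c_u$, $s\in[1,2]^k$ and $v=v_0$, for every $t$. All these points with $t\ge0$ are saddle points.

q. e. d.

With $r=2$ this shows that (1.3) is the exact restriction for the twice continuously differentiable kernels of [4] and [17]. With $k=1$ and $l=0$ it shows that the condition $m\le r$ in Theorem 4.2 is necessary.

### 4.3 Nonlinear Programming

Consider the program
$$\text{Min. } f(x)-\langle c,x\rangle\qquad\text{s. t. }g_i(x)\le b_i\ \ (i=1,\dots,m),\quad x\ge0,\tag{4.2}$$
where $f$ and the $g_i$ are finite convex functions. Take $K=f+\langle y,g\rangle$. Whenever a Kuhn–Tucker vector exists, the optimal set is $X(c,-b)$.

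Hence, for almost every $c$ and all $b$ for which a Kuhn–Tucker vector exists, the optimal set has dimension less than $m/2$ or is empty. It has at most one point if $m\le2$, or if the data are of class $C^m$.

The threshold is the same for linear constraints. Take $K_0$ from (4.1) with $k=1$, $l=0$ and $m=r+1$, and put
$$f(s,q)=\max_v\,[K_0(s,v)-\langle q,v\rangle].$$
This function is convex, and it is $C^r$ by the implicit function theorem. For $v_0\in D$ and $q_0=-2Cv_0$, its gradient on $[1,2]\times\{q_0\}$ is $(\varphi(v_0),-v_0)$.

Impose the constraints $q\le q_0$ and take $c=(\varphi(v_0),c_q)$ with $c_q\ge0$. The whole segment is then optimal, with multiplier $v_0+c_q$. A fixed translation of $q$ places all these segments in the positive orthant. Thus three linear constraints and a $C^2$ objective already allow an open set of cost vectors, each of which has several optimal solutions for some right-hand side.

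## 5. FURTHER EXTENSIONS

In Theorem 4.1 convexity served only to make $X(c,b)$ and $Y(c,b)$ convex. For any function on any product of sets in $R^n$ and $R^m$, the saddle points still form a product, and $T$ is still monotone. Replacing the values of $T$ by their convex hulls preserves monotonicity. Theorem 4.1 therefore holds for every such game, if the dimension of a set is taken to be that of its affine hull.

Two questions remain open here. First, outside the plane our ridges are described through saddle functions of one variable fewer, and we have no counterpart of the direct criterion of Theorem 2.2. Second, Theorem 4.3 suggests that for $C^r$ kernels the factor 2 in (1.3) might be replaced by $r$. For $r\ge3$ we have proved only the consequence stated in Theorem 4.2.
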